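# From spectral gaps to interference fringes: how long a random walk takes to recover a typical sparse image

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Magnetic Resonance Imaging (MRI), the Fourier domain, or $k$-space, is explored along continuous paths, and Markov chains have been proposed to make these paths random. Their recovery guarantees involve the inverse spectral gap, which in two dimensions is of the order of the number $n$ of pixels. In this paper, we ask at which step a walk first recovers one typical image, made of $s$ spikes with random positions and phases. For $1\ll s\ll\sqrt n$, we show that $\ell_1$ minimization starts to succeed, to first order, when the trajectory has crossed a bright interference fringe of every pair of spikes. This takes order $s^2$ steps in dimension two and $s^{4/3}$ in dimension three, whatever the value of $n$. We find the limit law, which depends on the convex hull of Brownian motion, and the exact gain brought by a family of second order chains.

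## I. Introduction

Compressed sensing recovers sparse signals from a few randomly chosen Fourier coefficients. Since an MRI scanner cannot move freely between frequencies, Chauffert, Ciuciu, Weiss and Gamboa [1] proposed to draw them with a Markov chain $P$. They proved that order $L^2s^2\log(n)/\epsilon(P)$ steps recover all $s$-sparse signals, where $L$ measures coherence and $\epsilon(P)$ is the spectral gap. They also experimented with jumps and with second order chains. In [2], the exponent of $s$ is expected to be improvable, and the gap is seen as the main obstacle. Matrix concentration inequalities for Markov chains, such as [3], also carry the factor $1/\epsilon(P)$. For the simple random walk on a $d$-dimensional grid, this factor alone is of order $n^{2/d}$.

In this paper, we study much shorter walks. We draw one image that is sparse in the pixel basis, and ask for the first time $T$ at which it is recovered. For the planar simple random walk and $1\ll s\ll\sqrt n$, we will show that

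$$
\mathbb P(T\le us^2)\longrightarrow \mathbb E\exp\Big(-\frac{V}{3u}\Big),\qquad V=\frac12\int_0^{2\pi}\frac{d\varphi}{w(\varphi)^2},\tag{1}
$$

where $w(\varphi)$ is the width, in direction $\varphi$, of a standard planar Brownian path run for unit time. A quadratic cost is therefore real for this walk, even on typical images.

Behind (1) is a geometric rule. The Fourier transforms of two spikes are in phase on a family of parallel hyperplanes, the *bright fringes* of the pair. Asymptotically, recovery occurs as soon as the trajectory has met a bright fringe of every pair (Proposition 2). We first prove this for a large class of fixed sampling sets (Proposition 1).

The closest earlier results come from super-resolution. When all frequencies up to a cutoff $f$ are known, a separation $C/f$ between spikes is sufficient [4]. In dimension one, opposite spikes must be at least $1/(2f)$ apart [5], and the two-spike problem is studied further in [6], [7]. Dossal, Duval and Poon [8] sample along radial lines. They note that the separation conditions ask for order $s^2$ consecutive low frequencies when the spikes are random.

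Our lower bound is a phase-dependent form of the obstruction in [5]. The main work is to prove that it is the only obstruction, although the walk visits a vanishing fraction of the frequencies in its convex hull. To our knowledge, the limiting probability of success was not known even for a full low-pass cube. We use the standard dual description of recovery, in the notation given below.

**Theorem 1** (see [9, Ch. 4]). *If $x$ solves*

$$
\min\ \|x'\|_1\quad\text{subject to}\quad A_\Omega x'=A_\Omega x,\tag{2}
$$

*then some $q(z)=\sum_{k\in\Omega}c_ke(k\cdot z)$ equals $x/|x|$ on the support of $x$ and satisfies $|q|\le1$ on the grid. Conversely, $x$ is the unique solution if such a $q$ has $|q|<1$ off the support and the columns of $A_\Omega$ indexed by the support are linearly independent.*

### Notation

Let $d\ge2$, $e(u)=e^{2\pi iu}$ and $\mathbb T=\mathbb R/\mathbb Z$. The grid is $G=N^{-1}\mathbb Z^d/\mathbb Z^d$, with $n=N^d$ pixels. For $x\in\mathbb C^G$ and a finite $\Omega\subset\mathbb Z^d$, set $A_\Omega x=(\sum_zx(z)e(-k\cdot z))_{k\in\Omega}$. We say that $x$ is *recovered* if it is the unique solution of (2).

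A *typical image* has support $\{z_1,\dots,z_s\}$, where the $z_j$ are independent and uniform on $G$. Its signs $\sigma_j=x(z_j)/|x(z_j)|$ at distinct pixels are independent and uniform on the unit circle. Its nonzero moduli are arbitrary, and it is independent of the sampling. When $s^2=o(n)$, the $z_j$ are distinct with probability tending to one (w.h.p.).

On a torus, $|\cdot|$ is the Euclidean distance to $0$. Matrix norms are operator norms. The positive constants $c,C$ do not depend on $s$ or $n$, and may change from line to line.

## II. Theoretical result

In this section, $s\to\infty$ along any sequence and $s^2/n\to0$. We set $R=s^{2/d}$, so that $R/N\to0$, and use the variables $y=Rz$ and $\xi=k/R$. The spikes $y_j=Rz_j$ lie in the torus $\mathbb R^d/R\mathbb Z^d$, of volume $s^2$. A pair $i<j$ is described by the shortest representative $h_{ij}\in\mathbb R^d$ of $y_j-y_i$ and by the phase $\theta_{ij}\in\mathbb T$ such that $e(\theta_{ij})=\sigma_j/\sigma_i$. Its bright fringes are the hyperplanes $\xi\cdot h_{ij}\equiv\theta_{ij}\pmod 1$.

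### A. Fixed sampling sets

For a compact $\Gamma\subset\mathbb R^d$, let $I_\Gamma(h)=[\min_\Gamma\xi\cdot h,\ \max_\Gamma\xi\cdot h]$ and let $w_\Gamma(h)$ be its length. Define

$$
V(\Gamma)=\operatorname{vol}\{h:w_\Gamma(h)\le1\},\qquad \mathcal R(\Gamma)=\{(h,\theta)\in\mathbb R^d\times\mathbb T:\theta\in I_\Gamma(h)\bmod 1\}.
$$

Thus $V(\Gamma)$ is the volume of the polar of $\Gamma-\Gamma$. A pair lies in $\mathcal R(\Gamma)$ when one of its fringes meets the convex hull of $\Gamma$.

A hyperplane $H$ is *rich* if $\{\xi\cdot v:\xi\in\Gamma\cap H\}$ is infinite for every nonzero $v$ parallel to $H$. In that case $\Gamma\cap H$ affinely spans $H$. A vector $h\ne0$ is *regular* if $\{\xi\cdot h=a\}$ is rich for almost every $a\in I_\Gamma(h)$.

Let $\Omega_s\subset\mathbb Z^d$ be finite and let $\mu_s$ be a probability measure on $\Omega_s/R$. For a *weight*, meaning a smooth function $g:\mathbb R^d\to\mathbb C$, set

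$$K^s_g(y)=\int g(\xi)e(\xi\cdot y)\,d\mu_s(\xi).$$

We call $(\Omega_s)$ *admissible with shape $\Gamma$* if the $\mu_s$ can be chosen so that, for some $b>0$:

- **(A1)** $\Omega_s/R\to\Gamma$ in Hausdorff distance, and $\mu_s$ converges weakly to a measure $\mu$ with support $\Gamma$;
- **(A2)** $|K_g^s(y)|\le C_g(1+|y|)^{-b}$ on the torus, for every weight $g$;
- **(A3)** every atom of $\mu_s$ has mass at most $Cs^{-1-b}$;
- **(A4)** almost every $h$ is regular.

*Remark 1.* Given (A1), condition (A2) holds if, for some $r\ge1$,

$$
\sup_s\int_{\mathbb R^d/R\mathbb Z^d}|K_1^s(y)|^r(1+|y|)^{br}\,dy<\infty.\tag{3}
$$

Indeed, we may take $g$ compactly supported. Then $K_g^s$ is the convolution of $K_1^s$ with a Schwartz function. It remains to use $1+|y|\le(1+|y-u|)(1+|u|)$ and Hölder's inequality on unit cubes.

We now fix an admissible sequence and write $K_g$ for the kernel built with $\mu$. Then $K_g^s\to K_g$ locally uniformly with all derivatives, and $K_g$ tends to $0$ at infinity. In particular $\Gamma$ lies in no hyperplane, so $w_\Gamma$ is a norm.

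As in [4], we interpolate values and gradients. The *jet* of $q$ at $y$ is $Jq(y)=(q(y),\nabla q(y)/2\pi i)$. Let $\phi(\xi)=(1,\xi)\in\mathbb R^{d+1}$. A *correction* on a finite set $Y=\{y_j\}$ is a function $\sum_jc_j\cdot K_\phi(y-y_j)$, with $c_j\in\mathbb C^{d+1}$. Its jets on $Y$ are $\mathbf G(Y)c$, where

$$\mathbf G(Y)=\big(K_{\phi\phi^T}(y_i-y_j)\big)_{i,j}$$

is the Gram matrix in $L^2(\mu)$ of the functions $\phi_l(\xi)e(-\xi\cdot y_j)$. Corrections for $\mu_s$ and the matrix $\mathbf G_s(Y)$ are defined likewise.

We say that $q$ *peaks* at $Y$, with constant $\kappa>0$, if $|q|=1$ on $Y$ and

$$|q(y)|\le1-\kappa\min(1,\operatorname{dist}(y,Y))^2\quad\text{for all }y.$$

This property is stable in the following sense.

**(S)** *Let $q$ be smooth and peak at $Y$. Suppose that $q_k\to q$ locally in $C^2$, that $Y_k\to Y$ point by point, and that $|q_k|=1$ and $\nabla|q_k|^2=0$ on $Y_k$. Suppose also that $|q_k|\le1-c$ outside a fixed ball. Then, for large $k$, $q_k$ peaks at $Y_k$ with a constant independent of $k$. The $q_k$ may be defined on tori of growing size.*

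Indeed, the Hessian of $|q|^2$ is negative definite on $Y$. Those of $|q_k|^2$ are therefore uniformly negative definite near $Y$, and Taylor's formula applies there. On the rest of the ball, uniform convergence suffices.

The key step is that one fringe is enough to separate two spikes.

**Lemma 1.** *Let $h$ be regular. Then $\mathbf G(\{0,h\})$ is invertible. If $a$ is interior to $I_\Gamma(h)$ and $H=\{\xi\cdot h=a\}$ is rich, there is a weight $g$ such that $K_g$ peaks at $\{0,h\}$, with $K_g(0)=1$ and $K_g(h)=e(a)$.*

*Proof.* Suppose that $\ell(\xi)+\ell'(\xi)e(-\xi\cdot h)$ vanishes on $\Gamma$, with $\ell,\ell'$ affine. This function is affine on each hyperplane orthogonal to $h$, so it vanishes on all the rich ones. Their union has positive measure. By analyticity the function is zero, hence $\ell=\ell'=0$. This proves invertibility.

*Step 1: a function that decreases away from the line $\mathbb Rh$.* Let $\nu$ be a probability measure with support $\Gamma\cap H$. Translating the frequencies multiplies the kernels by a character, so we may assume that $\nu$ has mean $0$, and thus $a=0$. Write $y=uh+v$ with $v\perp h$, and set

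$$Q(y)=\int e(\xi\cdot y)\,d\nu(\xi).$$

The function $Q$ depends only on $v$, and its jet on $\mathbb Rh$ is $(1,0)$. If $v\neq0$, then $\xi\cdot v$ takes infinitely many values in a bounded interval on the support of $\nu$. It is not constant modulo $1$, so $|Q|<1$. The covariance of $\nu$ is also nondegenerate on $h^\perp$. Hence, on each compact set,

$$1-|Q(y)|\ge c|v|^2.\tag{4}$$

*Step 2: a function that peaks along the line.* Choose $\gamma>0$ with $[-2\gamma,2\gamma]\subset I_\Gamma(h)$, and let

$$
\chi(u)=\Big(\frac{\sin\pi\gamma u}{\pi\gamma u}\Big)^2,\qquad f_0(u)=1-(1-\chi(u))(1-\chi(u-1)).
$$

The function $f_0$ is integrable and peaks at $\{0,1\}$. Its Fourier transform is supported in $[-2\gamma,2\gamma]$. We claim that there are weights $g_k$ such that

$$
\sup_{u\in\mathbb R}|K_{g_k}(uh)-f_0(u)|\to0,\qquad \nabla_vK_{g_k}(0)\to0,\qquad\nabla_vK_{g_k}(h)\to0.
$$

We use the Hahn–Banach theorem in $C_0(\mathbb R)\times\mathbb C^{2(d-1)}$. A functional that annihilates the triples arising from all weights consists of a finite complex measure $\lambda$ and two linear forms $\ell,\ell'$ on $h^\perp$ such that

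$$
\int e(u\,\xi\cdot h)\,d\lambda(u)+\ell(\xi_\perp)+\ell'(\xi_\perp)e(\xi\cdot h)=0\qquad(\xi\in\Gamma),
$$

where $\xi_\perp$ is the projection on $h^\perp$. The left side is affine on each rich hyperplane $\{\xi\cdot h=a'\}$, so it vanishes on the whole hyperplane. Taking $\xi_\perp=0$ gives $\int e(ua')\,d\lambda(u)=0$ for almost every $a'\in I_\Gamma(h)$. Fourier inversion then gives $\int f_0\,d\lambda=0$, which proves the claim.

The functions $K_{g_k}(uh)-f_0(u)$ have spectrum in a fixed interval. By Bernstein's inequality [10, Ch. 11], their derivatives also tend uniformly to $0$. The jets of $K_{g_k}$ at $0$ and $h$ thus tend to $(1,0)$, and corrections with coefficients $o(1)$ make them equal to $(1,0)$. By (S), applied on the line, we obtain a weight $g_*$ such that $F=K_{g_*}$ has these jets and its restriction to $\mathbb Rh$ peaks at $\{0,h\}$.

*Step 3: combining the two.* Let $\beta=1-|F|$. At $0$ and $h$, its value and gradient vanish, and its second derivative along $h$ is positive. Hence $\beta\ge cu^2-C|v|^2$ near $0$, and $\beta\ge c(u-1)^2-C|v|^2$ near $h$. Moreover, $\beta>0$ on the rest of the line and $\beta\ge1/2$ outside a ball. By (4) and compactness, a large enough $\Lambda$ gives

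$$\beta+\Lambda(1-|Q|)\ge c\min(1,\operatorname{dist}(y,\{0,h\}))^2 .$$

So $(F+\Lambda Q)/(1+\Lambda)$ peaks at $\{0,h\}$, with jets $(1,0)$.

Finally, $\nu$ is carried by the support of $\mu$, so it is a weak limit of probability measures $g_k'\mu$ with $g'_k\ge0$ smooth. Replace $Q$ by $K_{g_k'}$ and restore the jets by corrections with coefficients $o(1)$. Since $|K_{g'_k}|\le1$ everywhere and $|F|\le1/2$ outside a ball, (S) applies. ∎

We need this construction uniformly in the pair, and with $\mu_s$ in place of $\mu$.

**Lemma 2.** *Let $\eta>0$. There are an open set $\mathcal O\subset\mathbb R^d\times\mathbb T$ with bounded complement, a finite set $W$ of weights, and constants $\kappa,C$ such that $\operatorname{vol}(\mathcal R(\Gamma)\setminus\mathcal O)\le\eta$ and, for large $s$:*

*(i) $K^s_1$ peaks at $0$ with constant $\kappa$, and $\|\mathbf G_s(\{0\})^{-1}\|\le C$.*

*(ii) If $(h,\theta)\in\mathcal O$ and $|h|\le R/4$, then $\|\mathbf G_s(\{0,h\})^{-1}\|\le C$. Moreover, some linear combination $q$ of the functions $K_g^s(y)$ and $K_g^s(y-h)$, $g\in W$, with coefficients bounded by $C$, peaks at $\{0,h\}$ with constant $\kappa$ and satisfies $q(0)=1$, $q(h)=e(\theta)$.*

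*Proof.* We put the components of $\phi$ in $W$. The covariance of $\mu$ is nondegenerate, so $\mathbf G(\{0\})$ is invertible. Also $|K_1(y)|<1$ for $y\ne0$, since otherwise $|K_1|=1$ at all integer multiples of $y$. Hence $K_1$ peaks at $0$, and (i) follows from (S) and (A2).

Let $D_0$ be a large constant and $|h|>D_0$. The off-diagonal blocks of $\mathbf G_s(\{0,h\})$ are $O(D_0^{-b})$, so its inverse is bounded. Add to $K_1^s(y)+e(\theta)K_1^s(y-h)$ the correction that gives it the jet of the first term at $0$ and the jet of the second term at $h$. The coefficients of this correction are $O(D_0^{-b})$. At points closer to $0$ than to $h$, the result differs from $K_1^s$ by $O(D_0^{-b})$ in $C^2$, and the difference has zero jet at $0$. The analogous statement holds around $h$. Taylor's formula and (i) give (ii), with a smaller $\kappa$.

Now take $(h_0,a)$ and $g$ as in Lemma 1. For $(h,\theta)$ near $(h_0,a\bmod1)$, correct $K_g^s$ so that its jets are $JK_g(0)$ at $0$ and $e(\theta-a)JK_g(h_0)$ at $h$. As $s\to\infty$ and $(h,\theta)\to(h_0,a\bmod 1)$, the Gram matrix tends to $\mathbf G(\{0,h_0\})$ and the coefficients of the correction tend to $0$. By (S) and (A2), (ii) holds for large $s$ on a fixed open neighbourhood of $(h_0,a\bmod1)$.

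By (A4), these neighbourhoods cover almost all of $\mathcal R(\Gamma)$. Finitely many of them cover $\mathcal R(\Gamma)\cap\{|h|\le D_0\}$ up to volume $\eta$. Let $\mathcal O$ be their union with $\{|h|>D_0\}$, and add their weights to $W$. ∎

To control distant spikes, we recall Rudelson's inequality.

**Theorem 2** ([11], see also [12]). *Let $s\ge2$. For at most $s$ independent bounded random vectors $v_i$ in a finite-dimensional Hilbert space,*

$$\mathbb E\Big\|\sum v_iv_i^*\Big\|\le2\Big\|\sum\mathbb Ev_iv_i^*\Big\|+C\log s\ \mathbb E\max_i|v_i|^2 .$$

The logarithm is often stated as that of the dimension. The proof symmetrizes and then conditions on the $v_i$, which span at most $s$ dimensions. The next lemma is a variant of Tropp's estimate for random submatrices [13], with no dependence on $n$.

**Lemma 3.** *Let $K(z)=\sum_kc_ke(k\cdot z)$, with frequencies distinct modulo $N$ and $\sum|c_k|\le1$. Let $0\in Z\subset\mathbb T^d$ and $F=K\mathbf 1_{Z^c}$. Suppose that $s\max|c_k|$, $s|Z\cap G|/n$ and $\max_G|F|^2$ are all at most $\Delta\le1$. Then, for any $s\ge 2$ and any $n$,*

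$$\mathbb E\,\big\|(F(z_i-z_j))_{i,j\le s}\big\|\le C\sqrt\Delta\,\log s.\tag{5}$$

*If $z\in\mathbb T^d$ is such that $|F|^2\le\Delta$ on $z+G$, then for all $u>0$,*

$$\mathbb P\Big(\sum_j|F(z-z_j)|^2>u\Delta\Big)\le e^{2-u}.\tag{6}$$

*Proof.* The terms in (6) are independent and lie in $[0,\Delta]$. By Parseval's identity, their means are at most $\sum|c_k|^2\le\Delta/s$. So each satisfies $\mathbb E\exp(|F(z-z_j)|^2/\Delta)\le1+2/s$, and (6) follows.

The matrix in (5) has zero diagonal. It is therefore four times the average, over subsets $I\subset\{1,\dots,s\}$, of its $I\times I^c$ blocks padded with zeros. Fix $I$, and let $u_j=F(\cdot-z_j)\in L^2(G)$ for $j\notin I$, where $G$ carries the uniform probability.

We have $|u_j|^2\le\Delta/s$. The eigenvalues of $\mathbb Eu_ju_j^*$ are the squared moduli of the Fourier coefficients of $F$ on $G$, so they are at most $(2\Delta/s)^2$. Theorem 2 gives

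$$s\,\mathbb E\Big\|\sum_{j\notin I}u_ju_j^*\Big\|\le8\Delta^2+C\Delta\log s.$$

Given $(z_j)_{j\notin I}$, the rows $v_i$ of the block are independent, and $\|\mathbb Ev_iv_i^*\|=\|\sum_ju_ju_j^*\|$. By (6), $\mathbb E\max|v_i|^2\le C\Delta\log s$. A second use of Theorem 2 bounds the expected squared norm of the block by $C\Delta\log^2s$. ∎

We can now identify the event of recovery.

**Proposition 1.** *Let $(\Omega_s)$ be admissible with shape $\Gamma$. Outside an event of probability $o(1)$, a typical image is recovered from $\Omega_s$ if and only if $(h_{ij},\theta_{ij})\in\mathcal R(\Gamma)$ for all $i<j$. The probability of recovery tends to*

$$\exp\Big(-\frac{V(\Gamma)}{2(d+1)}\Big).\tag{7}$$

*Proof. Counting pairs.* The complement $\mathcal U$ of $\mathcal R(\Gamma)$ is bounded and has a null boundary. Its volume is $\int(1-w_\Gamma)_+=V(\Gamma)/(d+1)$. Since the mesh $R/N$ tends to $0$, each pair lies in $\mathcal U$ with probability $(1+o(1))\operatorname{vol}(\mathcal U)/s^2$.

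These events are pairwise independent, and each is independent of the family of those sharing no index with it. By the Chen–Stein bound [14], their number is within $O(s^3\cdot s^{-4})$ of a Poisson variable in total variation. Its mean tends to $\operatorname{vol}(\mathcal U)/2$. So (7) follows from the first assertion.

*Necessity.* Suppose that $x$ is recovered, and take $q$ from Theorem 1, in the variable $y$. Its spectrum is uniformly bounded and $|q|\le1$ on a grid of mesh $R/N$. Bernstein's inequality gives $\|q\|_\infty\le1+C(R/N)\|q\|_\infty$, so $\|q\|_\infty=1+o(1)$.

Consider a pair with $(h,\theta)=(h_{ij},\theta_{ij})\in\mathcal U$, and write $I_{\Omega_s/R}(h)=[a-w/2,a+w/2]$. The real function

$$f(u)=\operatorname{Re}\big[\bar\sigma_i\,e(-au)\,q(y_i+uh)\big]/\|q\|_\infty$$

is bounded by $1$ and has exponential type at most $\pi w$. Such functions satisfy $f'^2\le(\pi w)^2(1-f^2)$ [10, Ch. 11], so $\arccos f$ is $\pi w$-Lipschitz. Since $f(0)=1-o(1)$ and $f(1)=\cos2\pi(\theta-a)+o(1)$, we get

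$$\operatorname{dist}(\theta-a,\mathbb Z)\le w/2+o(1).$$

By (A1), $\theta$ is within $o(1)$ of $I_\Gamma(h)$ modulo $1$, with a deterministic and uniform error. The expected number of pairs in this part of $\mathcal U$ tends to $0$.

*Sufficiency.* Fix $\eta>0$ and apply Lemma 2. The set $\mathcal R(\Gamma)\setminus\mathcal O$ is compact, so it contains a pair with probability at most $\eta/2+o(1)$. As $\eta$ is arbitrary, it is enough to show that, with probability $1-o(1)$, either some pair lies outside $\mathcal O$ or $x$ is recovered.

Let $D=s^{1/(4d)}$ and link two spikes if their distance is at most $D$. The expected number of connected triples is $O(s^3(D^d/s^2)^2)=o(1)$. So w.h.p. all connected components, which we call clusters, have one or two spikes.

Let $\mathcal N$ be an $s^{-2}$-net of the torus with $s^{O(1)}$ points. Let $g$ range over the weights of $W$ multiplied by monomials of degree at most two. We apply Lemma 3 to constant multiples of the $K_g^s$, taking for $Z$ the ball of radius $D$ or $D/4$ in the variable $y$. By (A2) and (A3), $\Delta$ can be a negative power of $s$. Hence there is $\delta=s^{-c}$ such that w.h.p., for all these $g$ and all $y\in\mathcal N$,

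$$
\big\|\big(K^s_g(y_i-y_j)\mathbf 1_{|y_i-y_j|>D}\big)_{i,j}\big\|\le\delta,\qquad
\sum_{j:\,|y-y_j|>D/4}|K_g^s(y-y_j)|^2\le\delta^2.\tag{8}
$$

Condition on positions with these properties and on the relative phases inside clusters. We may assume that every two-spike cluster lies in $\mathcal O$. Let $\omega_S$ be the sign of the first spike of the cluster $S$. The $\omega_S$ remain independent and uniform. Lemma 2 provides a function $q_S$, not depending on $\omega$, such that $\omega_Sq_S$ peaks at $S$ and interpolates its signs.

Let $\mathbf G_s$ be the Gram matrix of all the spikes, and let $\mathbf M$ have blocks $\mathbf M_{i,S}=Jq_S(y_i)\mathbf 1_{i\notin S}$. By (8), $\|\mathbf M\|\le C\delta$, and $\mathbf G_s$ is within $C\delta$ of the block diagonal matrix formed by the $\mathbf G_s(S)$. So $\|\mathbf G_s^{-1}\|\le C$. In particular, the columns of $A_{\Omega_s}$ indexed by the support are independent. Define

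$$
q(y)=\sum_S\omega_Sq_S(y)+\sum_jc_j\cdot K^s_\phi(y-y_j),\qquad (c_j)_j=-\mathbf G_s^{-1}\mathbf M\omega.\tag{9}
$$

Then $E_S=q-\omega_Sq_S$ has zero jets on $S$.

We bound $E_S$ using the random signs, as in [15]. Let $y\in\mathcal N$ be at distance more than $D/4$ from all spikes outside $S$. Each derivative of $E_S$ of order $0$, $1$ or $2$ at $y$ is a linear form in $\omega$, whose coefficient vector has norm at most $C\delta$. For the first sum in (9), this follows from (8). For the second, the vector $(\partial K_\phi^s(y-y_j))_j$ has bounded norm by (8), and $\|\mathbf G_s^{-1}\mathbf M\|\le C\delta$. By Hoeffding's inequality, the derivative exceeds $\sqrt\delta$ in modulus with probability at most $4e^{-c/\delta}$.

Take a union bound over $y$, $S$ and the derivatives. All derivatives of $E_S$ of order at most three are $O(s)$, so the estimate extends off the net. A point whose nearest spike is in $S$ lies at distance more than $D/2$ from all spikes outside $S$. Thus w.h.p. $E_S$ is uniformly $o(1)$ in $C^2$ at all such points. Taylor's formula, along the segment from the nearest spike, gives

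$$|q(y)|\le1-(\kappa-o(1))\min(1,\operatorname{dist}(y,S))^2$$

at these points. Hence $|q|<1$ off the support, and Theorem 1 concludes. ∎

*Remark 2.* By Remark 1, the low-pass cube $\{\|k\|_\infty\le f\}$ with $f=\lambda R$ is admissible. Here $w_\Gamma(h)=2\lambda\|h\|_1$, so the probability of recovery tends to $\exp(-1/(2(d+1)!\,\lambda^d))$. In the plane, this is $\exp(-1/(12\lambda^2))$. A separation $C/f$ in the sup norm has limiting probability $\exp(-2C^2/\lambda^2)$. Since a sufficient condition of that form needs $C\ge1/2$ [5], none can give the right answer.

### B. Markovian sampling

We treat first and second order chains together. Fix an integer $p\ge1$, which may depend on $s$. Let $X_t=X_{t-1}+U_t$, where $U_1$ is uniform among the $2d$ unit lattice vectors. At each later step, the direction is redrawn uniformly with probability $1/p$ and is kept otherwise. Frequencies are read modulo $N$. For $p=1$ we get the simple random walk, which is the nearest-neighbour Metropolis chain of [1] for pixel-sparse images on a periodic $k$-space.

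Set

$$\Omega(m)=\{X_0,\dots,X_{m-1}\},\qquad m_0=\frac{d\,s^{4/d}}{2p-1}.$$

We assume that, for some fixed $\zeta\in(0,1)$,

$$d\in\{2,3\},\qquad p\le s^{4/d-1-\zeta}.\tag{10}$$

This gives $m_0\ge s^{1+\zeta}$ and $p/R\le R^{-\zeta}$. Translating the frequencies amounts to multiplying $x$ by a character, which preserves the law of its support and signs. We therefore take $X_0=0$.

The Fourier decay of Brownian occupation measures is classical [16]. We need a discrete version that is uniform in $p$.

**Lemma 4.** *Fix $\tau>0$. Let $m=\lfloor\tau m_0\rfloor$ and $\mu_s=\frac1m\sum_{t<m}\delta_{X_t/R}$. For every $r\ge1$ and large $s$,*

$$\mathbb E|K_1^s(y)|^r\le C_{r,\tau}(1+|y|)^{-\zeta r}\tag{11}$$

*on the torus. Moreover, w.h.p. every atom of $\mu_s$ has mass at most $C\log^2(m)/m$.*

*Proof.* Let $z=y/R\in[-\frac12,\frac12]^d\setminus\{0\}$, $\rho=1-1/p$ and $\lambda=\min(1,p|z|)$. Brackets denote averages over the $2d$ directions $v$. Set

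$$a_v=\frac1{1-\rho\, e(v\cdot z)},\qquad\psi_v=\frac{e(v\cdot z)\,a_v}{p}.$$

We have $|a_v|\le\min(p,C/|v\cdot z|)$ and $|\psi_v|\le1$. Since $1-\psi_v=a_v(1-e(v\cdot z))$, we also have $|1-\psi_v|\le C\lambda$ and

$$\operatorname{Re}(1-\psi_v)=\frac{(1+\rho)(1-\cos2\pi v\cdot z)}{p^{-2}+2\rho(1-\cos2\pi v\cdot z)}.$$

By symmetry $\langle\psi\rangle$ is real, and so $1-\langle\psi\rangle\ge c\lambda^2$. The function

$$f(v)=a_v+\psi_v\frac{\langle a\rangle}{1-\langle\psi\rangle}$$

solves $f(v)=1+e(v\cdot z)\big(\rho f(v)+\langle f\rangle/p\big)$. It satisfies

$$\max|f|\le C\lambda^{-2}\sum_v|a_v|\le Cp/\lambda^2,\qquad\max_{v,v'}|f(v)-f(v')|\le Cp/\lambda.\tag{12}$$

Let $Y_t=e(X_t\cdot z)f(U_{t+1})$ and $\mathcal F_t=\sigma(U_1,\dots,U_{t+1})$. The equation for $f$ gives

$$\sum_{t<m}e(X_t\cdot z)=Y_0-Y_m+\sum_{t<m}\big(Y_{t+1}-\mathbb E[Y_{t+1}\mid\mathcal F_t]\big).\tag{13}$$

The martingale increments are bounded by $Cp/\lambda$. Their conditional variances are at most $Cp/\lambda^2$, because the direction is redrawn with probability $1/p$. As $m\ge p$ for large $s$, Freedman's inequality [17] bounds the $L^r$ norm of the martingale by $C_r\sqrt{mp}/\lambda$. The $L^r$ norm of $K_1^s(y)$ is thus at most $C_r(\vartheta+\vartheta^2)$, where

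$$\vartheta=\lambda^{-1}\sqrt{p/m}\le C\max(p/R,\ 1/|y|).$$

Together with $|K_1^s|\le1$, $p/R\le R^{-\zeta}$ and $|y|\le CR$, this proves (11).

Given any initial direction, (13) also bounds the modulus of the expected sum by $\min(m,2\max|f|)$. By (12), the integral of this bound over $|z|>1/p$ is at most $C\log(2p)$. Over $|z|\le1/p$, it is at most $\int\min(m,C|z|^{-2})\,dz\le C\log m$.

By Fourier inversion, from any state, the expected number of visits to a given site in $m$ steps is at most $C\log m$. Markov's inequality and the strong Markov property show that this number exceeds $j\lceil2C\log m\rceil$ with probability at most $2^{-j}$. A union bound over the $O(m^d)$ reachable sites ends the proof. ∎

Let $T$ be the least $m$ such that $x$ is recovered from $\Omega(m)$. Recovery then persists at all later times. Let $T^*$ be the least $m$ such that the polygonal path through $X_0/R,\dots,X_{m-1}/R$ meets a bright fringe of every pair of spikes. Our main result is the following.

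**Proposition 2.** *Let $s\to\infty$ with $s^2/n\to0$, and assume (10). For a typical image, $T/T^*\to1$ in probability. Moreover, for every $\tau>0$,*

$$
\mathbb P\Big(T\le\tau\,\frac{d\,s^{4/d}}{2p-1}\Big)\longrightarrow\mathbb E\exp\Big(-\frac{V}{2(d+1)\,\tau^{d/2}}\Big),\tag{14}
$$

*where $V=V(B[0,1])$ and $B$ is a standard Brownian motion in $\mathbb R^d$.*

*Proof.* The displacements between redraws are independent and centered. Their lengths are geometric with mean $p$, and their covariance is $p(2p-1)I_d/d$. The lengths divided by $p$ have uniformly exponential tails, and $m_0/p\to\infty$. Donsker's theorem for triangular arrays and the law of large numbers for the lengths give $X_{\lfloor um_0\rfloor}/R\Rightarrow B_u$, locally uniformly in $u$.

Fix $\tau$ and take $m,\mu_s$ as in Lemma 4. Let $b=\zeta/2$ and $r>2d/\zeta$. By that lemma, the integral in (3) has bounded expectation, and $s^{1+b}$ times the largest atom tends to $0$ in probability. These two variables and the rescaled path are jointly tight. From any subsequence we can extract a further one along which, by Skorokhod's representation, they converge almost surely. Then (A1)–(A3) hold almost surely, with $\Gamma=B[0,\tau]$ and $\mu$ the normalized occupation measure.

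To check (A4), fix $h\ne0$ and $a\ne0$. Almost surely, either $a\notin I_\Gamma(h)$ or $B\cdot h=a$ at infinitely many times in $(0,\tau]$. In the second case, condition on $B\cdot h$ and choose a sequence of distinct such times. The projection of $B$ on $h^\perp$ is an independent Brownian motion. So, almost surely, any $d$ of the corresponding points are affinely independent. A nonconstant affine function on the hyperplane then takes each value at no more than $d-1$ of them. Hence the hyperplane is rich, and Fubini's theorem gives (A4).

We apply Proposition 1 conditionally on the walk, and then dominated convergence. Since $V(B[0,\tau])$ has the law of $\tau^{-d/2}V$, this gives (14).

By the intermediate value theorem, $T^*\le m$ means that all pairs lie in $\mathcal R(\Omega(m)/R)$. By (A1), the expected number of pairs in the symmetric difference of this set and $\mathcal R(\Gamma)$, given the walk, tends to $0$. So Proposition 1 also shows that $\{T\le\tau m_0\}$ and $\{T^*\le\tau m_0\}$ differ by an event of probability $o(1)$, for every $\tau$. As $0<V<\infty$ almost surely, the limit law is carried by $(0,\infty)$. Letting $\tau$ run through a long and fine geometric progression yields $T/T^*\to1$. ∎

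## III. Results and discussion

Let $\mathcal E$ be a standard exponential variable independent of $B$. Proposition 2 reads

$$
\frac{(2p-1)\,T}{s^2}\Rightarrow\frac{V}{3\mathcal E}\quad(d=2),\qquad\qquad
\frac{(2p-1)\,T}{s^{4/3}}\Rightarrow\frac34\Big(\frac V{\mathcal E}\Big)^{2/3}\quad(d=3).
$$

The case $d=2$, $p=1$ is (1). Thus $T$ does not concentrate, and its planar limit law has infinite mean. The second order chain divides the acquisition time by exactly $2p-1$, and this brings it down to order $s^{1+\zeta}$ for any small fixed $\zeta>0$.

It is suggested in [1] to retain a particularly good realization of the random scheme. In our model, the proof of Proposition 2 shows how to choose it. Given the path, the probability of success is asymptotically (7). Among a fixed number of runs, one should therefore keep the one with the smallest polar volume, which is computed from the convex hull alone.

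The chain with jumps from [1] is $P^{(\alpha)}=(1-\alpha)P+\alpha\tilde P$. Here $P$ is the simple random walk on $(\mathbb Z/N\mathbb Z)^d$ and $\tilde P$ draws a uniform frequency. The spectral gap $\epsilon$ of $P^{(\alpha)}$ is at least $\alpha$. For comparison with Proposition 2, we record what the random-support method of [13], [18] gives for this chain.

**Proposition 3.** *Let $d\ge2$, $n\to\infty$ and $2\le s\le n/\log^4n$. Start $P^{(\alpha)}$ from the uniform distribution. A typical image is recovered w.h.p. after any number*

$$m\ge(s+1/\epsilon)\log^5n$$

*of steps.*

*Proof.* Let $K(z)=\frac1m\sum_{t<m}e(X_t\cdot z)$. Lezaud's inequality [19], applied to real and imaginary parts, gives $\mathbb P(|K(z)|>u)\le Ce^{-cm\epsilon u^2}$ for $z\in G\setminus\{0\}$ and $0<u\le1$. So w.h.p. $|K|^2\le C\log^{-4}n$ on $G\setminus\{0\}$.

The standard bound $P^t(k,k')\le C/(t+1)+C/n$ extends to $P^{(\alpha)}$, whose $t$-th power is a mixture of $P^t$ and $\tilde P$. As in Lemma 4, w.h.p. no frequency is visited more than $C(\log n+m/n)\log n$ times. Lemma 3 therefore applies, with $Z=\{0\}$ and $\Delta=C\log^{-3}n$.

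Delete repetitions among the $z_j$, which cannot increase the norms in that lemma. W.h.p. the Gram matrix $\mathbf K=(K(z_i-z_j))_{i,j}$ satisfies $\|\mathbf K-I\|\le1/2$. Also, the vectors $v_z=(K(z-z_j))_j$ satisfy $|v_z|^2\le C\log^{-2}n$ at every pixel $z$ off the support. The function $q(z)=v_z^T\mathbf K^{-1}\sigma$ interpolates the signs. At each other pixel, Hoeffding's inequality gives $\mathbb P(|q(z)|\ge1)\le4e^{-c\log^2n}$. A union bound and Theorem 1 conclude. ∎

With $\alpha=1/s$, about $2s\log^5n$ steps suffice, and only about $2\log^5n$ of them are jumps. When $s=n^a$ with $0<a<1/2$, a polylogarithmic number of discontinuities thus lowers the planar cost from order $s^2$ to $s^{1+o(1)}$. This is consistent with the good reconstructions reported in [1] for small $\alpha$.

Our results concern one image at a time, with random phases and sparsity in the pixel basis. They do not cover the wavelet bases and variable densities used in the experiments of [1]. The limit law also requires $s^2=o(n)$. At $s\asymp\sqrt n$, neighbouring pixels begin to be occupied and the grid can no longer be neglected.

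## IV. Conclusion

We determined when continuous Markovian sampling first recovers a typical sparse image by $\ell_1$ minimization. For $1\ll s\ll\sqrt n$, this is asymptotically the time needed to cross a bright fringe of every pair of spikes. It is governed by the closest pairs and by the convex hull of the trajectory, and it is far shorter than the inverse spectral gap of the simple random walk. For that walk in the plane, it is quadratic in $s$. Persistence of direction reduces it by an explicit factor, and a few jumps make it nearly linear.
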